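\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\covf}{\operatorname{cov}_{\mathrm f}}
\newcommand{\varf}{\operatorname{var}_{\mathrm f}}
\newcommand{\vara}{\operatorname{var}_{\mathrm a}}
\newcommand{\dto}{\rightsquigarrow}

\title{\bf Short proofs for the design-based theory\\ of cluster rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster rerandomization assigns whole clusters to treatment and redraws the
assignment until the covariates are balanced. Lu, Liu, Liu and Ding showed that,
under this design, the H\'ajek and Horvitz--Thompson estimators are
asymptotically the sum of a normal variable and an independent truncated normal
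variable. Their proof rests on a linearization lemma, a vector finite-population
central limit theorem, and the asymptotic theory of individual-level
rerandomization. We give a proof of about one page that invokes none of these.
One exact identity expresses both estimators through sums over the treated
clusters, and H\'ajek's coupling turns such sums into sums of independent terms.
The proof covers the Mahalanobis distance and general quadratic forms at once,
under a weaker condition on the cluster sizes. We also deduce their comparison of
the weighted Euclidean distance with tiers of covariates from a single pointwise
inequality, which gives the comparison at every acceptance rate.

\medskip
\noindent{\bf Key words}: cluster randomization; coupling; covariate balance;
Neyman--Pearson lemma
\end{abstract}

\section{Introduction}\label{sec:intro}

Experiments on villages, schools or clinics usually randomize clusters rather than
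individuals, and chance can leave the two arms with quite different covariates.
Rerandomization \citep{MR12} guards against this by keeping an assignment only if
it passes a balance check. \citet{LDR18} found the resulting asymptotic
distribution when individuals are randomized. \citet{LLLD23} did so when clusters
are randomized, for the Mahalanobis distance in their Theorem~1 and for general
quadratic forms in their Theorem~2. This limit theorem is their main result. Its
principal application, their Theorem~5, is that with orthogonalized covariates an
optimally weighted Euclidean distance improves on the tiers of covariates of
\citet{MR15}.

The existing proof of the limit theorem has three layers. It linearizes the
H\'ajek estimator by a lemma of \citet{SD21}, in an extended form whose proof is
omitted. It then applies the vector central limit theorem of \citet{LD17}.
Finally, it passes to the conditional distribution by Proposition~A1 and Theorem~1
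of \citet{LDR18}. Later work on quadratic criteria also takes its limit theory from
these sources \citep{LHRD23,SB24}. The existing proof of the comparison expands the
variances for small acceptance rates, applies the arithmetic--geometric mean
inequality repeatedly, and uses a digamma inequality of \citet{A97} to show that a
dimensional constant is monotone.

We prove both results directly. From probability theory we use only L\'evy's
continuity theorem, Slutsky's theorem and the continuous mapping theorem. For the
limit theorem, an exact identity replaces the linearization and merges the two
estimators into one case. A single short lemma then handles the outcomes, the
covariates and the random denominators. For the comparison, we observe that its
two sides are averages of the same quadratic form over two sets of equal size, one
of which is a sublevel set of that form. We do not revisit the other results of
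\citet{LLLD23}, such as those on regression adjustment.

Several ideas are borrowed. Our lemma is a version of the theorem of \citet{ER59},
and we prove it by the coupling of \citet{H60}, which has been used in causal
inference by, among others, \citet{WL22} and \citet{TLSD26}. Centering the
numerator of a ratio estimator is a standard device of survey sampling, also used
by \citet{SD21}. Taking the joint limit before conditioning follows \citet{LDR18}.
The sublevel-set argument is that of \citet{NP33}; Section~\ref{sec:tiers}
describes its earlier uses in rerandomization.

We use the following notation. For vectors $v_1,\ldots,v_M$ with mean $\bar v$,
let $\covf(v)=(M-1)^{-1}\sum_i(v_i-\bar v)(v_i-\bar v)^\T$, and define
$\varf(\cdot)$ and $\covf(\cdot,\cdot)$ in the same way. We write $\|\cdot\|$ for
the Euclidean norm, $\dto$ for convergence in distribution as $M\to\infty$, and
$\vara$ for the variance of a limiting distribution. Matrix square roots are
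symmetric. The appendix contains the regularity conditions and all proofs.

\section{Notation and a common form for the two estimators}\label{sec:notation}

There are $M$ clusters, of sizes $n_1,\ldots,n_M\ge1$, and $N=\sum_i n_i$ units.
Unit $j$ of cluster $i$ has fixed potential outcomes $Y_{ij}(1)$ and $Y_{ij}(0)$,
whose means over all units are $\bar Y(1)$ and $\bar Y(0)$. The estimand is
$\tau=\bar Y(1)-\bar Y(0)$. A uniformly random set of $M_1$ clusters is treated,
and the other $M_0=M-M_1$ are controls. Let $Z_i$ indicate that cluster $i$ is
treated, and put $Y_{ij}=Y_{ij}(Z_i)$, $e_z=M_z/M$, $N_1=\sum_iZ_in_i$ and
$N_0=N-N_1$. The H\'ajek and Horvitz--Thompson estimators are
\[
\hat\tau_{\rm haj}=\frac{\sum_{i,j}Z_iY_{ij}}{N_1}-\frac{\sum_{i,j}(1-Z_i)Y_{ij}}{N_0},
\qquad
\hat\tau_{\rm ht}=\frac{\sum_{i,j}Z_iY_{ij}}{Ne_1}-\frac{\sum_{i,j}(1-Z_i)Y_{ij}}{Ne_0}.
\]
The first is paired with individual-level covariates $x_{ij}\in\mathbb R^K$ and
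the second with cluster-level covariates $c_i\in\mathbb R^K$, centered so that
$\sum_{i,j}x_{ij}=0$ and $\sum_ic_i=0$. The corresponding imbalances are
\[
\hat\tau_{{\rm haj},x}=\frac{\sum_{i,j}Z_ix_{ij}}{N_1}-\frac{\sum_{i,j}(1-Z_i)x_{ij}}{N_0},
\qquad
\hat\tau_{{\rm ht},c}=\frac{\sum_iZ_ic_i}{M_1}-\frac{\sum_i(1-Z_i)c_i}{M_0}.
\]

From now on, the symbols $\hat\tau,\hat\tau_x,w_i,y_i(z),x_i$ refer to either row
of the following table, and every statement holds for both rows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|ccc}
(\hat\tau,\hat\tau_x) & w_i & y_i(z) & x_i\\ \hline
(\hat\tau_{\rm haj},\hat\tau_{{\rm haj},x}) & n_i/N &
 (M/N)\sum_j\{Y_{ij}(z)-\bar Y(z)\} & (M/N)\sum_jx_{ij}\\
(\hat\tau_{\rm ht},\hat\tau_{{\rm ht},c}) & 1/M &
 \{(M/N)\sum_jY_{ij}(z)\}-\bar Y(z) & c_i
\end{array}
\]
Let $u_i(z)=(y_i(z),x_i^\T)^\T$, so that $\sum_iu_i(z)=0$ and $\sum_iw_i=1$. Let
$\hat e_1=\sum_iZ_iw_i$ and $\hat e_0=1-\hat e_1$. Thus $\hat e_z=N_z/N$ in the
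first row and $\hat e_z=e_z$ in the second. In either row the definitions read
\[
\begin{pmatrix}\hat\tau-\tau\\ \hat\tau_x\end{pmatrix}
=\frac{\sum_iZ_iu_i(1)}{M\hat e_1}-\frac{\sum_i(1-Z_i)u_i(0)}{M\hat e_0}.
\]
Since $\sum_iu_i(0)=0$, this is the exact identity
\begin{equation}\label{eq:identity}
M^{1/2}\begin{pmatrix}\hat\tau-\tau\\ \hat\tau_x\end{pmatrix}
=\frac{S_1}{\hat e_1}+\frac{S_0}{\hat e_0},
\qquad S_z=M^{-1/2}\sum_{i=1}^MZ_iu_i(z).
\end{equation}
It suggests the asymptotic covariance matrix
\begin{equation}\label{eq:V}
V=\begin{pmatrix}V_{\tau\tau}&V_{\tau x}\\ V_{x\tau}&V_{xx}\end{pmatrix}
=e_1e_0\covf\{u(1)/e_1+u(0)/e_0\}.
\end{equation}
Expanding \eqref{eq:V} with $e_1+e_0=1$ gives the blocks used by \citet{LLLD23}:
\begin{gather*}
V_{\tau\tau}=e_1^{-1}\varf\{y(1)\}+e_0^{-1}\varf\{y(0)\}-\varf\{y(1)-y(0)\},\\
V_{x\tau}=e_1^{-1}\covf\{x,y(1)\}+e_0^{-1}\covf\{x,y(0)\},\qquad
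V_{xx}=(e_1e_0)^{-1}\covf(x).
\end{gather*}

\section{Cluster rerandomization using a quadratic form}\label{sec:main}

\subsection{Design}

Fix $a>0$. For a positive definite matrix $A$, which may depend on $M$, the
assignment is redrawn until the event
\[
\mathcal D(A)=\{M\hat\tau_x^\T A\,\hat\tau_x\le a\}
\]
occurs. The distribution of $\hat\tau$ under this design is its conditional
distribution given $\mathcal D(A)$. The Mahalanobis criterion is
$\mathcal M=\mathcal D(V_{xx}^{-1})$, and a diagonal $A$ gives a weighted
Euclidean distance.

\subsection{Asymptotic distributions}

Under the regularity conditions, $e_z$, $V$ and $A$ converge. In limiting
expressions, the same letters denote their limits. We first record the joint limit
without rerandomization.

\begin{proposition}\label{prop:joint}
Under Conditions~\ref{c1}--\ref{c3},
$M^{1/2}(\hat\tau-\tau,\hat\tau_x^\T)^\T\dto\mathcal N(0,V)$.
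\end{proposition}

From the limit $V$, define
\[
b=V_{\tau\tau}^{-1/2}V_{xx}^{-1/2}V_{x\tau},\qquad R=\|b\|,\qquad \mu=b/R,
\]
where $\mu$ is any unit vector if $R=0$. Then
$R^2=V_{\tau x}V_{xx}^{-1}V_{x\tau}/V_{\tau\tau}\le1$ is the squared multiple
correlation. Let $\epsilon\sim\mathcal N(0,1)$ and $\eta\sim\mathcal N(0,I_K)$ be
independent. Let $L_{K,a}$, also independent of $\epsilon$, have the distribution
of $\eta_1$ given $\|\eta\|^2\le a$.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{c1}--\ref{c3},
\begin{align}
M^{1/2}(\hat\tau-\tau)\mid\mathcal D(A)
&\ \dto\ V_{\tau\tau}^{1/2}\{(1-R^2)^{1/2}\epsilon+R\mu^\T\eta\}
 \ \big|\ \eta^\T V_{xx}^{1/2}AV_{xx}^{1/2}\eta\le a,\label{eq:quad}\\
M^{1/2}(\hat\tau-\tau)\mid\mathcal M
&\ \dto\ V_{\tau\tau}^{1/2}\{(1-R^2)^{1/2}\epsilon+RL_{K,a}\}.\label{eq:maha}
\end{align}
\end{theorem}

Read for the two rows of the table, \eqref{eq:maha} is Theorem~1 of
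\citet{LLLD23} and \eqref{eq:quad} is their Theorem~2. Our conditions are weaker
than theirs. For the H\'ajek estimator, they require $\max_in_i/N=o(M^{-1/2})$,
whereas we require $\max_in_i/N\to0$ with the same bounds on the cluster totals.
The reason is visible in \eqref{eq:identity}: the numerators are exactly centered,
so the denominators only need to be consistent. The cases $R=0$ and $R=1$ need no
separate treatment.

\section{Weighted Euclidean distance versus tiers of covariates}\label{sec:tiers}

Suppose now that the covariates are orthogonalized, meaning that $V_{xx}$ is
diagonal. Then $R_k^2=b_k^2=V_{\tau x_k}^2/(V_{\tau\tau}V_{x_kx_k})$ is the squared
correlation for covariate $k$. When every $R_k^2$ is positive, \citet{LLLD23}
propose the weights
\[
A^{\rm opt}=\operatorname{diag}\{(V_{\tau x_k}/V_{x_kx_k})^2:k=1,\ldots,K\}.
\]
The competing design splits $\{1,\ldots,K\}$ into tiers $[1],\ldots,[L]$ of sizes
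$K_1,\ldots,K_L$. For fixed thresholds $a_l>0$, it accepts on the event
\[
\mathcal T=\Big\{\sum_{k\in[l]}M\hat\tau_{x_k}^2/V_{x_kx_k}\le a_l
\ \text{ for } l=1,\ldots,L\Big\}.
\]
Let $R_{[l]}^2=\sum_{k\in[l]}R_k^2$. Let
$\kappa_d=2\pi^{d/2}/\{d\,\Gamma(d/2)\}$ be the volume of the unit ball in
$\mathbb R^d$, and put $p_d=2\pi\kappa_d^{-2/d}/(d+2)$.

\begin{theorem}\label{thm:tiers}
Under Conditions~\ref{c1}--\ref{c3} with orthogonalized covariates, the following
hold.
\begin{itemize}
\item[(i)] Suppose that every $R_k^2$ is positive. Let $\mathcal E$ be $\mathcal T$,
or $\mathcal D(A)$ with $A$ diagonal. If the thresholds give $\mathcal E$ and
$\mathcal D(A^{\rm opt})$ the same limiting probability, then
\[
\vara\{M^{1/2}(\hat\tau-\tau)\mid\mathcal E\}\ \ge\
\vara\{M^{1/2}(\hat\tau-\tau)\mid\mathcal D(A^{\rm opt})\}.
\]
\item[(ii)] For all $\alpha_1,\ldots,\alpha_L\ge0$ with product $\alpha$,
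\begin{equation}\label{eq:tiers}
\sum_{l=1}^LR_{[l]}^2\,p_{K_l}\alpha_l^{2/K_l}\ \ge\
K\Big(\prod_{k=1}^KR_k^2\Big)^{1/K}p_K\alpha^{2/K}.
\end{equation}
\end{itemize}
\end{theorem}

Part (ii) is Theorem~5 of \citet{LLLD23}. In their paper, the two sides of
\eqref{eq:tiers} arise as the leading design-dependent terms of the two variances
when the acceptance rates tend to zero. Part (i) compares the variances themselves
at every acceptance rate, so no expansion is needed. It also shows that
$A^{\rm opt}$ is exactly optimal among diagonal matrices.

The closest earlier arguments concern individual-level assignment. \citet{ZR24}
used Neyman--Pearson reasoning to show that separate thresholds for the tiers are
dominated by one threshold on a weighted sum of the tier distances.
\citet[Theorem~3]{LHRD23} showed that a quadratic criterion minimizes the variance
averaged over a prior on the regression coefficients. The Gaussian inequality
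behind part (i) also follows from their result, with a prior that gives the
coefficients independent random signs. The further observation here is that the
same inequality, with volume in place of Gaussian measure, is exactly
\eqref{eq:tiers}.

\appendix
\section{Proofs}

\subsection{Regularity conditions}

The dimension $K$ is fixed, and limits are taken as $M\to\infty$.

\begin{condition}\label{c1}
The proportion $e_1$ converges to a point of $(0,1)$, and $\max_iw_i\to0$.
\end{condition}

\begin{condition}\label{c2}
The finite-population covariance matrix of $(y_i(1),y_i(0),x_i^\T)^\T$ converges,
and $M^{-1}\max_i\|u_i(z)\|^2\to0$ for $z=0,1$.
\end{condition}

\begin{condition}\label{c3}
The limit of $V_{\tau\tau}$ is positive, and $V_{xx}$ and $A$ converge to positive
definite matrices.
\end{condition}

These are implied by Conditions 1, 3 and 5 of \citet{LLLD23} for the H\'ajek
estimator, and by their Conditions 1, 2 and 4 for the Horvitz--Thompson estimator.
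Every requirement except $\max_iw_i\to0$ is among theirs. That one is trivial when
$w_i=1/M$. When $w_i=n_i/N$, it follows from their assumption
$M^{-1}\max_i(Mw_i-1)^2\to0$.

\subsection{A preliminary result on sums over the treated clusters}

\begin{lemma}\label{lem:clt}
Let $v_1,\ldots,v_M$ be non-random vectors of fixed dimension, depending on $M$,
with
\[
\sum_iv_i=0,\qquad \max_i\|v_i\|\to0,\qquad \sum_iv_iv_i^\T\to\Sigma,
\]
where $\Sigma$ may be singular or zero. If $e_1$ converges, then
$\sum_iZ_iv_i\dto\mathcal N(0,e_1e_0\Sigma)$.
\end{lemma}

\begin{proof}
Put $v_1,\ldots,v_M$ in uniformly random order, and let $W_m$ be the sum of the
first $m$ terms. Then $W_{M_1}$ has the distribution of $\sum_iZ_iv_i$. Following
\citet{H60}, we compare it with $W_H$, where $H\sim\text{Binomial}(M,e_1)$ is
independent of the order.

Let $s=\sum_i\|v_i\|^2$, which is bounded. Each term in the random order has mean
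square $s/M$. Two different terms have mean inner product $-s/\{M(M-1)\}\le0$,
because $\sum_iv_i=0$. Given $H$, the sums $W_H$ and $W_{M_1}$ differ by $|H-M_1|$
terms, so
\[
E\|W_H-W_{M_1}\|^2\le\frac sM\,E|H-M_1|\le\frac sM\,(Me_1e_0)^{1/2}\to0.
\]
It therefore suffices to find the limit of $W_H$.

The first $H$ indices form any given set of size $h$ with probability
$e_1^he_0^{M-h}$. Hence $W_H=\sum_iB_iv_i=\sum_i(B_i-e_1)v_i$ with independent
$B_i\sim\text{Bernoulli}(e_1)$. Fix $t$ and put $\theta_i=t^\T v_i$. Since
$\max_i|\theta_i|\to0$, Taylor expansion of each factor shows that the
characteristic function of $W_H$ at $t$ is
\[
\prod_i\exp\{-e_1e_0\theta_i^2/2+O(|\theta_i|^3)\}\to\exp(-e_1e_0\,t^\T\Sigma t/2),
\]
where the implied constant is absolute and
$\sum_i|\theta_i|^3\le\max_i|\theta_i|\sum_i\theta_i^2\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:joint}}

\begin{proof}
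Take first $v_i=w_i-1/M$. Then $\sum_iv_i^2\le\sum_iw_i^2\le\max_iw_i\to0$, so
Lemma~\ref{lem:clt} with $\Sigma=0$ gives $\hat e_1-e_1=\sum_iZ_iv_i\to0$ in
probability. Take next $v_i=M^{-1/2}(u_i(1)^\T,u_i(0)^\T)^\T$. By
Condition~\ref{c2} and Lemma~\ref{lem:clt}, $(S_1,S_0)$ has a centered normal
limit with covariance $\lim e_1e_0\covf\{(u(1)^\T,u(0)^\T)^\T\}$. By Slutsky's
theorem, the right side of \eqref{eq:identity} has a centered normal limit with
covariance \eqref{eq:V}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $T_M=M^{1/2}(\hat\tau-\tau)$, $Q_M=M\hat\tau_x^\T A\,\hat\tau_x$, and
\[
T=V_{\tau\tau}^{1/2}\{(1-R^2)^{1/2}\epsilon+b^\T\eta\},\qquad
Q=\eta^\T V_{xx}^{1/2}AV_{xx}^{1/2}\eta.
\]
The normal vector $(T,V_{xx}^{1/2}\eta)$ has covariance $V$, because $\|b\|=R$ and
$V_{\tau\tau}^{1/2}V_{xx}^{1/2}b=V_{x\tau}$. It is thus the limit in
Proposition~\ref{prop:joint}. Since $A$ converges, $(T_M,Q_M)\dto(T,Q)$.

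A solid ellipsoid has positive Gaussian measure and its boundary has none, so
$\operatorname{pr}(Q\le a)>0$ and $\operatorname{pr}(Q=a)=0$. For bounded
continuous $f$, the map $(t,r)\mapsto f(t)1(r\le a)$ is therefore bounded and
almost surely continuous at $(T,Q)$. The continuous mapping theorem, applied to
the numerator and the denominator, gives
\begin{equation}\label{eq:ratio}
E\{f(T_M)\mid Q_M\le a\}
=\frac{E\{f(T_M)1(Q_M\le a)\}}{\operatorname{pr}(Q_M\le a)}
\to\frac{E\{f(T)1(Q\le a)\}}{\operatorname{pr}(Q\le a)}.
\end{equation}
Since $b=R\mu$, this is \eqref{eq:quad}. If $A=V_{xx}^{-1}$, then $Q=\|\eta\|^2$.
By orthogonal invariance, $(\mu^\T\eta,\|\eta\|^2)$ has the distribution of
$(\eta_1,\|\eta\|^2)$, which gives \eqref{eq:maha}.
\end{proof}

The same argument applies with an exactly $\mathcal N(0,V)$ vector in place of
$M^{1/2}(\hat\tau-\tau,\hat\tau_x^\T)^\T$. Hence the right sides of
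\eqref{eq:quad} and \eqref{eq:maha}, if written with the finite-$M$ values of $V$
and $A$ as in \citet{LLLD23}, converge to the same limits.

\subsection{Proof of Theorem~\ref{thm:tiers}}

\begin{proof}
The right side of \eqref{eq:tiers} vanishes if $\alpha=0$ or some $b_k=0$, so
assume that neither happens. Let $q(\xi)=\sum_kb_k^2\xi_k^2$ on $\mathbb R^K$, and
let $F=\{q\le r\}$ with $r>0$. For every bounded Borel set $G$,
\[
(q-r)(1_G-1_F)\ge0\quad\text{pointwise.}
\]
Integrating against $\nu$, which is either standard Gaussian measure or volume,
shows that
\begin{equation}\label{eq:np}
\nu(G)=\nu(F)\quad\Longrightarrow\quad
\int_Gq\,\mathrm d\nu\ge\int_Fq\,\mathrm d\nu.
\end{equation}

(i) Under each design considered, the acceptance probability tends to
$\operatorname{pr}(\eta\in G)$, and $T_M$ converges to $T$ given $\eta\in G$, for a
suitable set $G$. For $\mathcal D(A)$ with diagonal $A$, this is \eqref{eq:ratio},
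and $G$ is an ellipsoid aligned with the coordinate axes. For $\mathcal T$, the
argument for \eqref{eq:ratio} applies unchanged with $a=1$ and
$Q_M=\max_la_l^{-1}\sum_{k\in[l]}M\hat\tau_{x_k}^2/V_{x_kx_k}$, and $G$ is a
product of centered balls.

In both cases $G$ is preserved by changing the sign of any one coordinate. Given
$\eta\in G$, the $\eta_k$ therefore have mean zero and are uncorrelated, so
\[
\operatorname{var}(T\mid\eta\in G)
=V_{\tau\tau}\big[1-R^2+E\{q(\eta)\mid\eta\in G\}\big].
\]
Since
$V_{xx}^{1/2}A^{\rm opt}V_{xx}^{1/2}=V_{\tau\tau}\operatorname{diag}(b_1^2,\ldots,b_K^2)$,
the set belonging to $\mathcal D(A^{\rm opt})$ is $F$ with $r=a/V_{\tau\tau}$. Now
apply \eqref{eq:np} with Gaussian measure.

(ii) Over a centered ball of radius $\rho$ in $\mathbb R^d$, the average of
$\|\xi\|^2$ is
$\int_0^\rho t^{d+1}\mathrm dt\big/\int_0^\rho t^{d-1}\mathrm dt=d\rho^2/(d+2)$. If
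the ball has volume $\kappa_d\rho^d=(2\pi)^{d/2}\beta$, each $\xi_k^2$ thus has
average $\rho^2/(d+2)=p_d\beta^{2/d}$.

Let $G$ be the product over the tiers of the centered balls in $\mathbb R^{K_l}$
with volumes $(2\pi)^{K_l/2}\alpha_l$. Its volume is $(2\pi)^{K/2}\alpha$, and the
average of $q$ over $G$ is the left side of \eqref{eq:tiers}. Choose $r$ so that
$F$ has the same volume. The map $\xi_k\mapsto|b_k|\xi_k$ turns $q$ into the
squared norm, and $F$ into a ball of volume $(2\pi)^{K/2}\alpha\prod_k|b_k|$. The
average of $q$ over $F$ is therefore $Kp_K(\alpha\prod_k|b_k|)^{2/K}$, which is the
right side of \eqref{eq:tiers}. Now apply \eqref{eq:np} with volume.
\end{proof}

\end{document}
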